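# Under symmetric models, sieves on ancestral states can make joint maximum likelihood consistent for topology but not for branch lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint maximum likelihood treats ancestral sequences as parameters, and it is known to be inconsistent. Shaw and Matsen suggested repairing it with a sieve, which confines the ancestral sequences to a set that grows with the sequence length $n$. We determine how far this repair can go when the set is chosen independently of the data. We work under the $r$-state symmetric model, on binary trees of any fixed size with positive, finite branch lengths.

For the topology, the repair works. We construct a deterministic sieve with $o(n)$ degrees of freedom that recovers the topology with probability tending to one, for all generating parameters. For the vector of branch lengths, it cannot work. Every such sieve, of any size, is inconsistent at almost every parameter, even when the topology is known. Averaged over a compact box of parameters, the probability of an error of at most $\delta$ is $O(\delta+n^{-1/2})$. The order $\delta$ is attained by random thinning, which is consistent exactly when its rate equals the conditional entropy of the ancestral states given the tips.

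## Introduction

A phylogenetic likelihood can be summed over the unobserved ancestral sequences or maximized over them. The second approach goes back to Barry and Hartigan [1987], and it is used as a fast approximation in TreeTime [Sagulenko et al., 2018]. It is not consistent. For two states, Mossel et al. [2009] found on every tree an open set of parameters for which the estimate collapses to a star. Shaw and Matsen [preprint] studied four-taxon trees and reported large regions of inconsistency; see also Shaw et al. [2019].

The usual explanation is that the number of parameters grows in proportion to the data [Neyman and Scott, 1948], and a standard remedy is the method of sieves [Geman and Hwang, 1982]. Shaw and Matsen accordingly proposed limiting the ancestral states to a smaller space, with degrees of freedom that increase more slowly than the sequence length. The existing counterexamples do not address this proposal, because they analyze the unrestricted maximization one site at a time. Can some restriction on the ancestral sequences make joint inference consistent?

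In this paper we answer the question for symmetric substitution models and restrictions chosen independently of the data. One explicit sieve with sublinearly many degrees of freedom recovers every binary topology on a given set of taxa, for all positive, finite branch lengths. In contrast, no sieve on the ancestral states recovers the vector of branch lengths on more than a set of measure zero. A random sieve shows that our bound is sharp in the long-sequence limit. We also find the exponential growth rate that a sieve needs in order to be consistent at a single parameter.

## Joint likelihood on a sieve

Let $\tau$ be an unrooted binary tree with $m\ge3$ labeled tips and $p=m-2$ numbered internal nodes. We use the symmetric model on $\mathcal A=\mathbb Z_r$, where $r\ge2$, with a uniform root state. Shaw and Matsen treat $r=2$, and $r=4$ is the Jukes–Cantor model.

Following them, we describe an edge $e$ by its *fidelity* $\theta_e\in[0,1]$. The state is copied along $e$ with probability $\theta_e$, and otherwise it is redrawn uniformly. Write $t=(\theta_e)$, and let $P_{\tau,t}$ be the joint law of the tip states $Y$ and the ancestral states $H$.

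The alignment $\mathbf Y\in\mathcal A^{m\times n}$ has independent columns generated by $P^*=P_{\tau^*,t^*}$. We always assume that $t^*\in(0,1)^{2m-3}$, and we take limits as $n\to\infty$ with $m$ and $r$ fixed. For $\mathbf H\in\mathcal A^{p\times n}$, the joint likelihood is

$$L_n(\tau,t;\mathbf Y,\mathbf H)=\prod_{s=1}^n P_{\tau,t}(\mathbf y_s,\mathbf h_s).$$

### Restricting the ancestral states

A *sieve* is a family of nonempty sets $S_n(\tau)\subseteq\mathcal A^{p\times n}$. The sets may be random, provided that they are independent of $\mathbf Y$. They need not be nested, and they may constrain different sites jointly. Joint inference on the sieve returns

$$(\hat\tau,\hat t,\hat{\mathbf H})\in\operatorname*{argmax}_{\tau,\ t\in[0,1]^{2m-3},\ \mathbf H\in S_n(\tau)}L_n(\tau,t;\mathbf Y,\mathbf H),$$

with ties broken by any fixed rule. We measure degrees of freedom by $\log_2|S_n(\tau)|$.

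Put $\mathrm{err}=\|\hat t-t^*\|_1$ if $\hat\tau=\tau^*$, and $\mathrm{err}=\infty$ otherwise. The sieve is *consistent at* $(\tau^*,t^*)$ if $\mathrm{err}\to0$ in probability. We write $\operatorname{Ent}$ for Shannon entropy, and logarithms are natural unless a base is shown.

## Consistency and inconsistency of sieves

We treat the topology first and then the branch lengths. The Appendix contains the proofs.

### Consistency in topology estimation

**Theorem 1.** *Let $m\ge4$, and let $0\le d_n\le n/(2m)$ satisfy $d_n/\sqrt n\to\infty$. There is a deterministic sieve with $|S_n(\tau)|\le2^{d_n}$ such that*

$$\Pr(\hat\tau=\tau^*)\to1\qquad\text{for every }\tau^*\text{ and every }t^*\in(0,1)^{2m-3}.$$

*Every estimated internal fidelity tends to $1-r/(2m(r-1))\in(0,1)$, so no internal edge collapses.*

For example, $n^{2/3}$ degrees of freedom suffice.

Each matrix in the sieve encodes a claim about the fidelities. The claim is rewarded with a small gain in likelihood. The matrix must also place specified states at as many sites as the claim predicts, and it loses likelihood if the alignment has too few suitable sites.

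On four taxa, the reward for the tree $12|34$ is proportional to $c_{12}c_{34}$, where $c_{ij}$ is the claimed product of fidelities between tips $i$ and $j$. Overstating either factor costs more than it gains, so the four-point condition selects the true tree. Larger trees need an inequality about systems of edge-disjoint paths.

### Inconsistency in branch length estimation

#### Arbitrary sieves

The remaining theorems hold whether the topology is estimated or fixed at $\tau^*$.

**Theorem 2.** *Let $0<a<1/2$. There is a constant $C$, depending only on $a$ and $r$, with the following property. Take any $\tau^*$, let one pendant fidelity $\theta$ vary, and fix the other fidelities in $[a,1-a]$. For every sieve, every $n$ and every $\delta>0$,*

$$\int_a^{1-a}\Pr\nolimits_\theta(\mathrm{err}\le\delta)\,d\theta\le C\,(\delta+n^{-1/2}).\tag{1}$$

*A sieve is consistent at no more than one point of any line in $(0,1)^{2m-3}$ parallel to a pendant coordinate axis. In particular, every sieve is inconsistent at Lebesgue-almost every $t^*$.*

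For a consistent method, the integral in (1) would tend to $1-2a$. A constant guess at $\theta$ is within $\delta$ of the truth on an interval of length $2\delta$. By this measure, no sieve improves on guessing by more than a constant factor in the limit.

The proof compares two alignments generated with different values of $\theta$. The other tips only partly predict the varying tip, so the alignments can be coupled to differ at few sites. Ancestors fitted accurately to the alignment with the larger $\theta$ then fit the other alignment too well.

#### Random sieves

A *thinning of rate* $\rho\in[0,p\log r)$ is a random set $S_n$, used for every topology, for which the events $\{\mathbf H\in S_n\}$ are pairwise independent with a common probability $e^{-\rho n+o(n)}$. If the set is empty, which has probability tending to zero, we replace it by a fixed singleton.

One may retain the matrices independently. If $r$ is a prime power, one may instead impose $\lfloor\rho n/\log r\rfloor$ uniformly random affine equations over the field of order $r$.

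Let $\mathcal E(\tau,t)=\operatorname{Ent}(H\mid Y)$, computed under $P_{\tau,t}$.

**Theorem 3.**

*(a) A thinning of rate $\rho$ is consistent at $(\tau^*,t^*)$ if and only if $\mathcal E(\tau^*,t^*)=\rho$.*

*(b) For every $\tau^*$ and $0<a<1/2$, there are a rate $\rho$ and a constant $C'>0$ such that a thinning of rate $\rho$ is consistent on a smooth hypersurface and, for all sufficiently small $\delta$,*

$$\liminf_{n\to\infty}\int_{[a,1-a]^{2m-3}}\Pr\nolimits_{t}(\mathrm{err}\le\delta)\,dt\ge C'\delta.$$

Thus the order $\delta$ in (1) cannot be improved, and the exceptional null set can have codimension one. The unrestricted method is a thinning of rate zero. Since $\mathcal E>0$, it is consistent at no generating parameter.

#### Small sieves

Let $R^*=\operatorname{Ent}(H)-\operatorname{Ent}(H\mid Y)$ be the mutual information between tips and ancestors under $P^*$.

**Theorem 4.**

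*(a) If $|S_n(\tau)|\le e^{o(n)}$ for every $\tau$, then all estimated pendant fidelities tend to zero in probability.*

*(b) If $R<R^*$, no sieve with $|S_n(\tau^*)|\le e^{Rn}$ is consistent at $(\tau^*,t^*)$. If $R>R^*$, some sieve with $|S_n(\tau)|\le e^{Rn}$ for every $\tau$ is consistent there.*

With sublinearly many degrees of freedom, every pendant branch is therefore estimated in the limit to be infinitely long.

## Discussion

We have shown that, under symmetric models, the sieve proposal of Shaw and Matsen succeeds for the topology and fails for the branch lengths. The failure is not simply a matter of having too many parameters. Sieves that are too small also fail, and a random thinning works only if its rate equals a quantity determined by the unknown tree.

The closest earlier results, by Mossel et al. [2009], Shaw and Matsen [preprint] and Shaw et al. [2019], concern the unrestricted two-state estimator. Theorem 2 applies to every sieve, every $r$ and almost every parameter. Bias from maximizing over latent states is also well known for mixtures [Bryant and Williamson, 1978] and for hidden Markov models. In the latter setting, Lember and Koloydenko [2008] correct the estimator without restricting the latent states.

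Maximization after pairwise independent thinning is the device that Ermon et al. [2013] use to approximate partition functions. They combine all thinning rates, whereas Theorem 3 describes estimation at one fixed rate. The proof of Theorem 4 follows the counting arguments of rate-distortion theory [Cover and Thomas, 2006].

Several limitations remain. Theorem 2 concerns the whole vector of branch lengths and does not identify which branch is wrong. It does not cover admissible sets that depend on the alignment, such as the most parsimonious reconstructions, or on the candidate value of $t$. Its proof uses the fact that the fitted fidelities determine the maximized likelihood, which need not hold for general reversible models. Finally, the sieve of Theorem 1 has constants exponential in $m$ and is not intended for practice. We do not claim that its $\sqrt n$ requirement is optimal.

## References

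L. Addario-Berry, B. Chor, M. Hallett, J. Lagergren, A. Panconesi, and T. Wareham. Ancestral maximum likelihood of evolutionary trees is hard. *Journal of Bioinformatics and Computational Biology*, 2(2):257–271, 2004.

D. Barry and J. A. Hartigan. Statistical analysis of hominoid molecular evolution. *Statistical Science*, 2:191–207, 1987.

P. Bryant and J. A. Williamson. Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika*, 65(2):273–281, 1978.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Cambridge University Press, second edition, 2011.

S. Ermon, C. P. Gomes, A. Sabharwal, and B. Selman. Taming the curse of dimensionality: Discrete integration by hashing and optimization. arXiv:1302.6677, 2013.

S. N. Evans and T. P. Speed. Invariants of some probability models used in phylogenetic inference. *The Annals of Statistics*, 21(1):355–377, 1993.

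S. Geman and C.-R. Hwang. Nonparametric maximum likelihood estimation by the method of sieves. *The Annals of Statistics*, 10(2):401–414, 1982.

J. Ginibre. General formulation of Griffiths' inequalities. *Communications in Mathematical Physics*, 16:310–328, 1970.

J. Lember and A. Koloydenko. The adjusted Viterbi training for hidden Markov models. *Bernoulli*, 14(1):180–206, 2008.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18(3):1269–1283, 1990.

E. Mossel, S. Roch, and M. Steel. Shrinkage effect in ancestral maximum likelihood. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 6(1):126–133, 2009. arXiv:0802.0914.

J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16(1):1–32, 1948.

P. Sagulenko, V. Puller, and R. A. Neher. TreeTime: Maximum-likelihood phylodynamic analysis. *Virus Evolution*, 4(1):vex042, 2018.

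C. Semple and M. Steel. *Phylogenetics*. Oxford University Press, 2003.

D. A. Shaw and F. A. Matsen IV. Joint maximum-likelihood of phylogenies and ancestral states is not consistent. Preprint.

D. A. Shaw, V. C. Dinh, and F. A. Matsen IV. Joint maximum likelihood of phylogeny and ancestral states is not consistent. *Molecular Biology and Evolution*, 36(10):2352–2357, 2019.

## Appendix

### Maximizing over fidelities

If two sequences agree at a fraction $q$ of their sites, their *empirical fidelity* is $\varphi=(rq-1)/(r-1)$. Let $q_e$ and $\varphi_e$ refer to the sequences at the ends of edge $e$. Then

$$\tfrac1n\log L_n=-(2m-2)\log r+\sum_e\big[q_e\log(1+(r-1)\theta_e)+(1-q_e)\log(1-\theta_e)\big].$$

Each bracket is maximized uniquely at $\theta_e=\max(\varphi_e,0)$. Therefore

$$\max_t\tfrac1n\log L_n=-(2m-2)\log r+\sum_e f(\varphi_e),\tag{2}$$

where $f(x)=0$ for $x\le0$ and

$$f(x)=\frac{1+(r-1)x}{r}\log(1+(r-1)x)+\frac{(r-1)(1-x)}{r}\log(1-x)\qquad(0\le x\le1).$$

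This is the usual entropy form of the objective [Addario-Berry et al., 2004; Mossel et al., 2009]. We have $f'(0)=0$ and

$$f''(x)=\frac{r-1}{(1+(r-1)x)(1-x)}\qquad(0<x<1),$$

so $f$ is convex and nondecreasing.

### Path products

The *span* of a set $K$ of tips is the smallest subtree containing $K$. Let $c_K$ be the product of the fidelities in the span, with $c_K=1$ for a singleton. A star denotes a quantity computed from $(\tau^*,t^*)$. Let $\mathrm{Eq}(K)$ be the event that all tips of $K$ have the same state.

The model can be generated by adding independent $\mathbb Z_r$-valued increments along the edges. The event $\mathrm{Eq}(K)$ depends only on the increments in the span of $K$. The same representation gives the Fourier formula [Evans and Speed, 1993]: if the coordinates of $\chi\in\mathbb Z_r^m$ sum to zero, then

$$\mathbb E\,e^{2\pi\mathrm i\,\chi\cdot Y/r}=w(\chi):=\prod_{e:\ \chi\text{ has nonzero sum on a side of }e}\theta_e.\tag{3}$$

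The indicator of $\mathrm{Eq}(K)$ is the average of these exponentials over the zero-sum $\chi$ supported in $K$. In particular,

$$\Pr(Y_i=Y_j)=\frac{1+(r-1)c_{ij}}r,\qquad
\Pr(Y_i=Y_j=Y_l)=\frac{1+(r-1)\big(c_{ij}+c_{il}+c_{jl}+(r-2)c_{ijl}\big)}{r^2}.\tag{4}$$

### Edge-disjoint pairings

In this section and the next, $m\ge4$.

A *pairing* is a partition of the tips into pairs together with, when $m$ is odd, one part of size one or three. It is *disjoint in* $\tau$ if the spans of its parts in $\tau$ share no edges. In a binary tree, such spans share no nodes either. For even $m$, these are the path sets of the Hadamard representation [Semple and Steel, 2003].

For a node $v$, let $J(v)$ be the set of edges whose side not containing $v$ has an odd number of tips. For even $m$, this set does not depend on $v$. For odd $m$, call $v$ a *center* if it is a tip, or if each of its three branches has an odd number of tips.

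**Lemma 1.**

*(i) The spans of any pairing cover $J(v)$. For odd $m$, we require here that $v$ lie in the span of the odd part.*

*(ii) For even $m$ there is exactly one disjoint pairing, and its edge set is $J(v)$. For odd $m$ the disjoint pairings correspond bijectively to the centers. The pairing with center $v$ has edge set $J(v)$. Its odd part is $\{v\}$ if $v$ is a tip, and otherwise is a triple with one tip in each branch at $v$.*

*(iii) Let $m$ be odd. There is an injection from the internal centers of $\tau$ to those of $\tau^*$ that sends each center into the $\tau^*$-span of its triple.*

*Proof.* (i) Suppose that an edge lies in no span. Then the tips on the side not containing $v$ form a union of pairs, so the edge is not in $J(v)$.

(ii) Let $m$ be odd and let $v$ be a center. In $J(v)$, every other tip has degree one, and every other internal node has degree zero or two. The degree of $v$ is zero if it is a tip and three otherwise. The components of $J(v)$ therefore give a disjoint pairing of the stated form.

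Conversely, take a disjoint pairing, and let $v$ be its singleton or the meeting point of its triple. Each edge is crossed by at most one part. A crossing part has exactly one tip on the side away from $v$, and all parts lying wholly on that side are pairs. So the edge is used exactly when it belongs to $J(v)$. If $v$ is internal, all three edges at $v$ are used, so $v$ is a center. For even $m$ the same argument applies without an exceptional node.

(iii) We first show that the triples of any $h\ge1$ internal centers of $\tau$ contain at least $2h+1$ tips in total. This is clear for $h=1$. For $h>1$, choose one of the centers, $v$, such that all the others lie in a single branch at $v$, entered by an edge $e$.

The other two branches at $v$ together have an even number of tips. Hence $e\notin J(v')$ for every other chosen center $v'$, and the triple of $v'$ has no tip in those two branches. The triple of $v$ has two tips there. The claim follows by induction.

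Now orient each edge of $\tau^*$ from its odd side to its even side. Tips have in-degree zero, internal centers have in-degree three, and all other nodes have in-degree one.

Take any collection of the triples of $\tau$, and consider a component of the union of their $\tau^*$-spans. Suppose that it contains $h$ of these triples, $\ell$ tips, $z$ internal centers of $\tau^*$ and $\nu$ nodes in all. Counting its edges by their heads gives

$$\nu-1\le(\nu-\ell-z)+3z.$$

Since $\ell\ge2h+1$, we obtain $z\ge h$. Summing over components verifies the condition of Hall's marriage theorem. ∎

Give a pairing $\pi$ weight $\mathrm{wt}(\pi)=r-2$ if it contains a triple, and weight one otherwise. For an array $c=(c_K)$, define

$$G_\tau(c)=\sum_{\pi\text{ disjoint in }\tau}\mathrm{wt}(\pi)\prod_{K\in\pi}c_K.$$

The *reward* of $(\tau,t)$ is $g(\tau,t)=G_\tau(c)/(rm)$, where $c$ is computed from $(\tau,t)$. By Lemma 1(ii), $0\le g\le1$.

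A *cherry* is a pair of tips adjacent to the same node. Call a tip *solitary* if it is in no cherry of $\tau$. In a disjoint pairing, the two tips of a cherry lie in the same part unless one of them is the singleton. Otherwise, two spans would use the third edge at their common node.

**Lemma 2.** *We have $G_\tau(c^*)\le G_{\tau^*}(c^*)$. If equality holds, the cherries of $\tau$ have edge-disjoint spans in $\tau^*$.*

*Proof.* Applying Lemma 1(i) in $\tau^*$ gives

$$\prod_{K\in\pi}c_K^*\le\prod_{e\in J^*(v)}\theta_e^*\tag{5}$$

for every pairing $\pi$ and every $v$ allowed there. Since $0<\theta^*_e<1$, equality requires $\pi$ to be disjoint in $\tau^*$. For even $m$, this proves both claims by Lemma 1(ii).

For odd $m$, match each tip center of $\tau$ with the same tip in $\tau^*$, and match internal centers by Lemma 1(iii). Then (5) bounds the terms of $G_\tau(c^*)$ by distinct terms of $G_{\tau^*}(c^*)$ of the same weight. If the sums are equal, equality holds in (5) for every tip center. Since $m$ is odd, there is a solitary tip, and its pairing has every cherry of $\tau$ as a part. ∎

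### Tests that identify the topology

Let $V$ be the set of internal nodes of $\tau$ adjacent to a tip. For $v\in V$, let $B_v$ be the set of one or two adjacent tips. A *test* $\sigma$ assigns a state $\sigma_v$ to each node in a nonempty set $\operatorname{supp}\sigma\subseteq V$. Its event is

$$E_\sigma=\{Y_i=\sigma_v\text{ for all }v\in\operatorname{supp}\sigma\text{ and all }i\in B_v\}.$$

**Lemma 3.** *Let $P=P_{\tau,t}$ with $t\in[0,1]^{2m-3}$. Suppose that $P(E_\sigma)\le P^*(E_\sigma)$ for every test of $\tau$, and that $g(\tau,t)\ge g(\tau^*,t^*)$. Then $\tau=\tau^*$.*

*Proof.* **Step 1: comparing rewards.** The tests on the nodes of two solitary tips $i,j$ partition the sample space, so their inequalities are equalities. Hence $c_{ij}=c^*_{ij}$. Since $c_{ijl}^2=c_{ij}c_{il}c_{jl}$, we also have $c_{ijl}=c^*_{ijl}$ for three solitary tips.

For a cherry $B$ of $\tau$, the tests and (4) give $\Delta_B:=c_B^*-c_B\ge0$. We claim that

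$$G_\tau(c)\le G_\tau(c^*),\quad\text{with equality only if every }\Delta_B=0.\tag{6}$$

For even $m$, the function $G_\tau$ is $\prod_Bc_B$ times a positive factor that is the same for $c$ and $c^*$. So (6) holds.

Let $m$ be odd, and take a cherry $B=\{i,j\}$. In the disjoint pairing with singleton $\{j\}$, the tip $i$ is paired with a solitary tip $l$. Let $\mathcal R_B$ be the set of remaining pairs, and put $\Pi_B=\prod_{K\in\mathcal R_B}c_K$. Each member of $\mathcal R_B$ is a cherry or a pair of solitary tips.

Exactly three disjoint pairings fail to have $B$ as a part. They consist of $\mathcal R_B$ together with

$$\{j\},\{i,l\};\qquad\text{or}\qquad\{i\},\{j,l\};\qquad\text{or}\qquad\{i,j,l\}.$$

Indeed, a disjoint pairing is determined by its singleton, and splitting $j$ off a triple containing $B$ gives a disjoint pairing with singleton $\{j\}$. The three pairings contribute $u_B\Pi_B$ to $G_\tau$, where

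$$u_B=c_{il}+c_{jl}+(r-2)c_{ijl}.$$

The tests for $Y_i=Y_j=Y_l$ and (4) give $u_B^*-u_B\ge-\Delta_B$.

Thus $G_\tau$ is a polynomial in the variables $c_B$ and $u_B$. Its coefficients are nonnegative and are the same for $c$ and $c^*$. Move these variables along the line segment from their unstarred to their starred values. After the starting point they are all positive.

We have $\partial G_\tau/\partial u_B=\Pi_B$. The pairing formed by $\{l\}$, $B$ and $\mathcal R_B$ contributes $\Pi_B$ to $\partial G_\tau/\partial c_B$. Since $m\ge5$, there is also a pairing whose singleton lies outside $\{i,j,l\}$, and the term containing it makes a further positive contribution. The derivative along the segment is therefore at least

$$\sum_B\Delta_B\left(\frac{\partial G_\tau}{\partial c_B}-\Pi_B\right),$$

where every bracket is positive. This proves (6).

The hypothesis on $g$ now forces equality in both (6) and Lemma 2.

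**Step 2: every test holds with equality.** By Step 1, the cherries of $\tau$ have edge-disjoint spans in both trees, and every $\Delta_B$ is zero. So the events $\mathrm{Eq}(B)$, over cherries $B$, are independent and have the same probabilities under $P$ and $P^*$.

The tests with a given support $W$ partition $\bigcap_{v\in W}\mathrm{Eq}(B_v)$, which thus has the same probability under both laws. Hence $P(E_\sigma)=P^*(E_\sigma)$ for every test.

**Step 3: recovering the splits.** Let $A|A'$ be the split of an internal edge of $\tau$. The events $\mathrm{Eq}(A)$ and $\mathrm{Eq}(A')$ are independent under $P$. Each of them, and also their intersection, is a disjoint union of test events. By Step 2, they are independent under $P^*$.

By (3), their covariance under $P^*$ is the average of

$$w^*(\chi+\chi')-w^*(\chi)\,w^*(\chi')$$

over zero-sum $\chi$ supported in $A$ and zero-sum $\chi'$ supported in $A'$. Every edge in the product $w^*(\chi+\chi')$ appears in at least one of the other two products. So each difference is nonnegative, as in the inequality of Ginibre [1970]. It is positive if some edge appears in both $w^*(\chi)$ and $w^*(\chi')$.

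Suppose that the $\tau^*$-spans of $A$ and $A'$ share an edge. Let $\chi$ equal $1$ and $-1$ at two tips of $A$ on opposite sides of that edge, and zero elsewhere. Choose $\chi'$ likewise. This gives a positive difference, a contradiction.

The two spans are therefore disjoint, so $A|A'$ is a split of $\tau^*$. This holds for every internal edge of $\tau$, and hence $\tau=\tau^*$. ∎

### Counting matrices in a thinning

Let $Q_{\mathbf H}$ be the empirical law of the columns of $(\mathbf Y,\mathbf H)$, and let $D$ denote Kullback–Leibler divergence. With $Q=Q_{\mathbf H}$,

$$-\tfrac1n\log L_n(\tau,t;\mathbf Y,\mathbf H)=\operatorname{Ent}_Q(Y)+\operatorname{Ent}_Q(H\mid Y)+D(Q\,\|\,P_{\tau,t}).\tag{7}$$

We use two standard facts [Csiszár and Körner, 2011, Chapter 2]. Given $\mathbf Y$, there are polynomially many possible laws $Q_{\mathbf H}$. Each such law $Q$ is realized by $\exp(n\operatorname{Ent}_Q(H\mid Y)+O(\log n))$ matrices.

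**Lemma 4.** *Let $S_n$ be a thinning of rate $\rho$ and let $\eta>0$. Let $Q^\circ$ be a law with the same tip marginal as $P^*$ and with $\operatorname{Ent}_{Q^\circ}(H\mid Y)\ge\rho$. With probability tending to one:*

*(i) every $\mathbf H\in S_n$ has $\operatorname{Ent}_{Q_{\mathbf H}}(H\mid Y)\ge\rho-\eta$;*

*(ii) some $\mathbf H\in S_n$ has $\|Q_{\mathbf H}-Q^\circ\|_1\le\eta$.*

*Proof.* The expected number of retained matrices violating (i) is at most $e^{-\eta n+o(n)}$.

For (ii), mix each conditional law $Q^\circ(\cdot\mid y)$ with a small amount of the uniform law. By concavity, and since $\rho<p\log r$, this gives a law within $\eta/2$ of $Q^\circ$ whose conditional entropy exceeds $\rho$.

Round its conditional laws to the observed pattern counts. By the law of large numbers, for some $\eta'>0$ and with probability tending to one, at least $e^{(\rho+\eta')n}$ matrices satisfy $\|Q_{\mathbf H}-Q^\circ\|_1\le\eta$. Given $\mathbf Y$, the number of these that are retained has mean tending to infinity. By pairwise independence, its variance is at most its mean. Chebyshev's inequality gives (ii). ∎

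### Theorems and proofs

#### Proof of Theorem 1

**Construction.** Each topology has fewer than $T=(r+1)^m$ tests. Put

$$M=T+2mr^2(T+1),\qquad k=\lfloor d_n/M\rfloor,\qquad\varepsilon=(\sqrt n/k)^{1/2},\qquad b=\lfloor n/(2m)\rfloor.$$

Then $\varepsilon\to0$, $\varepsilon k/\sqrt n\to\infty$ and $Mk\le b$. For the finitely many $n$ with $k<\sqrt n$, use any singleton sieve.

For the other $n$, fix $\tau$ and reserve the following disjoint intervals of columns:

- a *test window* of length $k$ for each test;
- a *balancing window* of length $2r^2(T+1)k$ for each $v\in V$;
- a *padding window* of length $b$ for each internal edge.

The first two kinds occupy at most $Mk$ columns. The total is at most $Mk+(m-3)b\le n$.

Start from the matrix with entry $\sigma_v+1$ at each $v\in\operatorname{supp}\sigma$ throughout the window of $\sigma$, and with all other entries zero. For a *claim* $t\in[0,1]^{2m-3}$, put

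$$n_\sigma=\lfloor kP_{\tau,t}(E_\sigma)\rfloor,\qquad N=Tk+\lfloor\varepsilon k\,g(\tau,t)\rfloor.$$

Modify the matrix in three steps.

1. In the window of each test $\sigma$, choose any $n_\sigma$ columns. In these columns, switch each $v\in\operatorname{supp}\sigma$ to $\sigma_v$.
2. In the balancing window of each $v$, choose any $N-\sum_{\sigma:\,v\in\operatorname{supp}\sigma}n_\sigma$ columns and switch $v$ to $1$. This number lies between $0$ and $(T+1)k$.
3. For each internal edge $e$, let $b_e\le Mk$ be the number of columns in which its ends now differ. In the first $b-b_e$ columns of its padding window, put $1$ at all internal nodes on one fixed side of $e$.

Let $S_n(\tau)$ consist of all matrices obtained in this way, over all claims and all choices of columns. A matrix is determined by the columns chosen in steps 1 and 2, so $|S_n(\tau)|\le2^{Mk}\le2^{d_n}$.

The padding for one internal edge creates no differences across any other internal edge. Hence the ends of every internal edge differ in exactly $b$ columns. Every internal fidelity is estimated as $1-rb/((r-1)n)$, which has the stated limit. In particular, the internal edges contribute the same amount to (2) for all topologies and all admissible matrices.

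**The objective on the sieve.** Each $v\in V$ is switched exactly $N$ times in steps 1 and 2. Say that a switch at $v$ *misses* a tip $i\in B_v$ if the new state differs from the state of $i$ in that column.

A switch that does not miss $i$ adds one agreement between $v$ and $i$. A miss changes the number of agreements by $0$ or $-1$. So the switches add $N-z_i$ agreements, where $z_i$ lies between the number of misses and twice that number.

If we undo the switches but keep the padding, the sequence at $v$ is constant on each of a bounded number of intervals. The sequence at tip $i$ has independent uniform entries. Apply Kolmogorov's maximal inequality to the centered partial counts of each state at that tip. It shows that these two sequences agree in $n/r+O_P(\sqrt n)$ columns, uniformly over topologies and admissible matrices.

The empirical fidelity of the pendant edge of $i$ is therefore $\alpha+\gamma x_i$, where

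$$\alpha=\frac{rTk}{(r-1)n},\qquad\gamma=\frac{\alpha\varepsilon}T,\qquad x_i=g(\tau,t)-\frac{z_i}{\varepsilon k}+o_P(1),\tag{8}$$

with a uniform error term. By (2), joint inference maximizes $\sum_iF_n(x_i)$, where

$$F_n(x)=\frac{f(\alpha+\gamma x)-f(\alpha)}{\gamma f'(\alpha)}.$$

The function $F_n$ is nondecreasing. Also $\alpha\le1/4$, $f'(0)=0$, and $f''$ lies between positive constants on $(0,1/2]$. Taylor's theorem gives $F_n(x)=x+O(\varepsilon)$ uniformly on bounded intervals.

**The true claim.** Take the topology $\tau^*$ and the claim $t^*$. In each test window, choose columns satisfying $E_\sigma$ as far as possible. The shortfall is $O_P(\sqrt k)$.

In the balancing window of $v$, choose columns in which all tips of $B_v$ have state $1$. Each column qualifies with probability at least $r^{-2}$, so there are enough with probability tending to one.

For this matrix, $z_i=O_P(\sqrt k)=o_P(\varepsilon k)$. Hence $\sum_iF_n(x_i)\to mg^*$ in probability, where $g^*=g(\tau^*,t^*)$.

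**The maximizer.** Let $\tilde t$ be a claim that produces $\hat{\mathbf H}$ on $\hat\tau$. For this matrix, $\sum_iF_n(x_i)\ge mg^*-o_P(1)$. By (8), each $x_i$ is at most $g(\hat\tau,\tilde t)+o_P(1)$. It follows that

$$g(\hat\tau,\tilde t)\ge g^*-o_P(1).\tag{9}$$

Since $0\le g\le1$, it also follows that each $F_n(x_i)$ is at least $-(m-1)-o_P(1)$. Thus, with probability tending to one, every $x_i\ge-m$, and (8) gives $z_i\le(m+2)\varepsilon k=o(k)$.

At least $n_\sigma-\sum_iz_i$ columns in the window of $\sigma$ satisfy $E_\sigma$. By the law of large numbers, applied to the finitely many test windows of all topologies,

$$P_{\hat\tau,\tilde t}(E_\sigma)\le P^*(E_\sigma)+o_P(1)\quad\text{for every test of }\hat\tau.\tag{10}$$

For $\tau\ne\tau^*$, Lemma 3 says that the continuous function

$$t\mapsto\max\Big\{g^*-g(\tau,t),\ \max_\sigma\big[P_{\tau,t}(E_\sigma)-P^*(E_\sigma)\big]\Big\}$$

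is positive on the compact cube $[0,1]^{2m-3}$. It is therefore bounded away from zero. Together with (9) and (10), this gives $\Pr(\hat\tau=\tau)\to0$. ∎

#### Proof of Theorem 2

Condition on the sieve. By taking $C\ge2/a$, we may assume that $\delta\le a/2$. Let the varying edge, numbered $1$, join tip $1$ to the internal node $v$. Put $Z=(Y_2,\dots,Y_m)$, and let $\mu_z$ be the law of $H_v$ given $Z=z$. Neither $\mu_z$ nor the law of $Z$ depends on $\theta$.

**A coupling.** Given the states at the two neighbors of $v$ other than tip $1$, the probability of a state at $v$ is proportional to a product of two transition probabilities. This product is at least $(a/r)^2$, and the normalizing sum is at most one. By the Markov property, $\mu_z$ is a mixture of these conditional laws. So it gives every state probability at least $\lambda/r$, where $\lambda=a^2/r$.

Some state has $\mu_z$-probability at least $1/r$. The total variation distance from $\mu_z$ to the uniform law is therefore

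$$1-\sum_x\min\{\mu_z(x),1/r\}\le(1-\lambda)\frac{r-1}r.$$

Independently for each column $s$, draw $Z_s$. Then draw a maximal coupling $(U_s,W_s)$ of $\mu_{Z_s}$ and the uniform law, and an independent $\omega_s$ uniform on $[0,1]$. Let $\mathbf Y^\theta$ have $Z_s$ at tips $2,\dots,m$. At tip $1$, give it $U_s$ if $\omega_s\le\theta$, and $W_s$ otherwise. For every $\theta$, this alignment has the required law.

Put $q=\Pr(U_s\ne W_s)\le(1-\lambda)(r-1)/r$, and

$$\Gamma=\sup_{0\le x\le1}\Big|\tfrac1n\#\{s:U_s\ne W_s,\ \omega_s\le x\}-qx\Big|.$$

Apply the Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990] to the variables equal to $\omega_s$ when $U_s\ne W_s$ and to $2$ otherwise. It gives $\Pr(\Gamma>x)\le2e^{-2nx^2}$, so $\mathbb E\Gamma\le2n^{-1/2}$.

Let $\theta<\theta'$. The first rows of $\mathbf Y^\theta$ and $\mathbf Y^{\theta'}$ differ in a fraction at most $q(\theta'-\theta)+2\Gamma$ of the columns. Their empirical fidelities with any one sequence therefore differ by at most

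$$(1-\lambda)(\theta'-\theta)+4\Gamma.\tag{11}$$

**Accurate parameters are close together.** Let $\Theta$ be the random set of $\theta\in[a,1-a]$ for which inference from $\mathbf Y^\theta$ has $\mathrm{err}\le\delta$. Suppose that $\theta<\theta'$ both belong to $\Theta$, and use primes for the estimates from $\mathbf Y^{\theta'}$. Both estimates have topology $\tau^*$. All their fitted fidelities lie in $[a/2,1-a/2]$, so they equal the corresponding empirical fidelities.

The matrix $\hat{\mathbf H}'$ is also admissible for $\mathbf Y^\theta$. With that alignment, its empirical fidelities are $\hat\theta_e'$ for $e\ne1$ and some value $x$ on edge $1$. By (11),

$$x-\hat\theta_1\ge\lambda(\theta'-\theta)-2\delta-4\Gamma.$$

On the other hand, convexity of $f$, the optimality of $\hat{\mathbf H}$ and (2) give

$$f'(\hat\theta_1)(x-\hat\theta_1)\le f(x)-f(\hat\theta_1)\le\sum_{e\ne1}\big[f(\hat\theta_e)-f(\hat\theta'_e)\big]\le2\delta f'(1-a/2).$$

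With $\kappa=f'(1-a/2)/f'(a/2)$, the last two displays imply

$$\operatorname{diam}\Theta\le\frac{2(1+\kappa)\delta+4\Gamma}{\lambda}.\tag{12}$$

By Fubini's theorem, the left side of (1) is the expected Lebesgue measure of $\Theta$. Taking expectations in (12) proves (1).

Now suppose that a sieve is consistent at two points $\theta<\theta'$ of a pendant line. Choose $a$ so that both parameter vectors lie in $[a,1-a]^{2m-3}$. For each fixed small $\delta$, both points belong to $\Theta$ with probability tending to one. Since $\Gamma\to0$ in probability, (12) gives $\theta'-\theta\le2(1+\kappa)\delta/\lambda$. Letting $\delta\to0$ gives a contradiction.

Finally, $\Pr_t(\mathrm{err}\le\delta)$ is a Borel function of $t$, so the set of parameters at which the sieve is consistent is Borel. By Fubini's theorem, it has measure zero. ∎

#### Proof of Theorem 3

**Preliminaries.** We first recall that the tip law determines the parameters in a Lipschitz way. By (4), it determines the $c_{ij}$ affinely. If a tree displays the quartet $ij|kl$, then $c_{ij}c_{kl}$ is at least as large as each of the other two such products. The inequalities are strict for $(\tau^*,t^*)$. So any $(\tau,t)$ whose tip law is sufficiently close to that of $P^*$ has $\tau=\tau^*$.

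For suitable tips, the squared fidelity of a pendant edge is $c_{ij}c_{il}/c_{jl}$, and that of an internal edge is $c_{ik}c_{jl}/(c_{ij}c_{kl})$. Hence, for nearby tip laws, $\|t-t^*\|_1$ is at most a constant times the distance between them. These statements are uniform over compact sets of $t^*$.

Next define $Q_\beta$ to have the tip marginal of $P^*$ and conditional laws $Q_\beta(h\mid y)\propto P^*(h\mid y)^\beta$. Thus $Q_1=P^*$. Differentiating at $\beta=1$ gives

$$\frac d{d\beta}\mathbb E_{Q_\beta}\log P^*=-\frac d{d\beta}\operatorname{Ent}_{Q_\beta}(H\mid Y)=\mathbb E\operatorname{Var}\big(\log P^*(H\mid Y)\,\big|\,Y\big)>0.\tag{13}$$

The variance is positive because, when all tips have state zero, the all-zero ancestral assignment is strictly the most likely. The conditional laws have full support and are not all uniform, so we also have $0<\mathcal E(\tau^*,t^*)<p\log r$.

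Suppose that $Q^\circ$ has the tip marginal of $P^*$ and conditional entropy exactly $\rho$. Compare the maximizer with $(\tau^*,t^*,\mathbf H)$, where $\mathbf H$ is supplied by Lemma 4(ii). The first term of (7) is the same for both. By Lemma 4(i), the second term is at least $\rho-o_P(1)$ for the maximizer. Hence

$$D(Q_{\hat{\mathbf H}}\,\|\,P_{\hat\tau,\hat t})\le D(Q^\circ\,\|\,P^*)+o_P(1).$$

Apply Pinsker's inequality, pass to tip marginals, and use the Lipschitz property above. Provided that $D(Q^\circ\|P^*)$ is sufficiently small, we obtain

$$\mathrm{err}\le C_0\sqrt{D(Q^\circ\,\|\,P^*)}+o_P(1).\tag{14}$$

Both $C_0$ and the smallness requirement are locally uniform in $t^*$.

**Part (a).** If $\mathcal E(\tau^*,t^*)=\rho$, take $Q^\circ=P^*$ in (14).

Conversely, suppose that the thinning is consistent at $(\tau^*,t^*)$. By (2), the maximized value of $\frac1n\log L_n$ converges in probability to

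$$-(2m-2)\log r+\sum_ef(\theta_e^*)=\mathbb E_{P^*}\log P^*=-\operatorname{Ent}_{P^*}(Y)-\mathcal E(\tau^*,t^*).\tag{15}$$

Equation (7) and Lemma 4(i) then give $\mathcal E(\tau^*,t^*)\ge\rho$.

Suppose that this inequality is strict. Choose $\beta>1$ so close to one that $\operatorname{Ent}_{Q_\beta}(H\mid Y)>\rho$ and, by (13), $\mathbb E_{Q_\beta}\log P^*>\mathbb E_{P^*}\log P^*$. By Lemma 4(ii), the maximized value is at least $\mathbb E_{Q_\beta}\log P^*-o_P(1)$. This contradicts (15).

**Part (b).** The smooth function $\mathcal E(t)=\mathcal E(\tau^*,t)$ is not constant on the box, since otherwise part (a) would contradict Theorem 2. Choose an interior point $t_0$ where its gradient is nonzero, and put $\rho=\mathcal E(t_0)$. Near $t_0$, the set $\{\mathcal E=\rho\}$ is a smooth hypersurface, on which the thinning is consistent.

By (13) and the implicit function theorem, each generating parameter $t$ near $t_0$ has a value $\beta(t)$ with

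$$\operatorname{Ent}_{Q_{\beta(t)}}(H\mid Y)=\rho,\qquad|\beta(t)-1|=O(|\mathcal E(t)-\rho|).$$

The divergence $D(Q_\beta\|Q_1)$ is smooth, nonnegative and zero at $\beta=1$, so it is $O((\beta-1)^2)$. In a neighborhood of $t_0$, inequality (14) therefore gives

$$\mathrm{err}\le C_1|\mathcal E(t)-\rho|+o_P(1).$$

For small $\delta$, the part of this neighborhood where $C_1|\mathcal E(t)-\rho|<\delta$ has volume at least $C'\delta$. At each of its points, $\Pr_t(\mathrm{err}\le\delta)\to1$. Fatou's lemma completes the proof. ∎

#### Proof of Theorem 4

For $x\in(0,1)$, the number $f(x)$ is the divergence between Bernoulli laws with parameters $(1+(r-1)x)/r$ and $1/r$. By Chernoff's bound, at most

$$r^ne^{-nf(x)}\tag{16}$$

sequences have empirical fidelity at least $x$ with a given sequence.

**Part (a).** Each tip sequence is uniform on $\mathcal A^n$. Take a union bound over topologies, tips and admissible matrices. By (16), the probability that some estimated pendant fidelity is at least $x$ is at most $e^{-nf(x)+o(n)}$, which tends to zero.

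**Part (b).** Let $R<R^*$ and condition on the sieve. Take $\delta$ smaller than every pendant fidelity $\theta_i^*$. If $\mathrm{err}\le\delta$, some admissible matrix has empirical fidelity at least $\theta_i^*-\delta$ on each pendant edge $i$. By (16), the number of alignments for which this is possible is at most

$$\exp\Big(nR+n\sum_{i=1}^m\big[\log r-f(\theta_i^*-\delta)\big]\Big).$$

Under $P^*$ we have $\sum_i[\log r-f(\theta_i^*)]=\operatorname{Ent}(Y\mid H)=\operatorname{Ent}(Y)-R^*$. For small $\delta$, the count is therefore at most $e^{n(\operatorname{Ent}(Y)-2\eta)}$ for some $\eta>0$.

By the law of large numbers, outside an event of probability $o(1)$, the observed alignment has probability at most $e^{-n(\operatorname{Ent}(Y)-\eta)}$. Hence $\Pr(\mathrm{err}\le\delta)\le e^{-\eta n}+o(1)$, and the sieve is inconsistent.

Now let $R>R^*$ and $0<\eta<R-R^*$. Take a thinning of rate $\mathcal E(\tau^*,t^*)$. Keep only the matrices whose empirical column law has entropy at most $\operatorname{Ent}_{P^*}(H)+\eta$. The expected number kept is at most $e^{n(R^*+\eta)+o(n)}$.

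By Markov's inequality and Lemma 4(ii), with probability tending to one the resulting set is nonempty and has size at most $e^{Rn}$. Otherwise, replace it by a singleton.

Lemma 4(i) still holds for this subset. So does Lemma 4(ii) with $Q^\circ=P^*$, because matrices whose empirical law is close enough to $P^*$ are not discarded. Thus (14) applies with $Q^\circ=P^*$, and the sieve is consistent at $(\tau^*,t^*)$. ∎
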